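# Frontiers without Leaderboards: Nearly Linear Pareto Frontier Identification under Stochastic Transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many pairwise comparisons are needed to identify the Pareto frontier of $K$ models on $d$ objectives when each objective satisfies only strong stochastic transitivity (SST). This assumption allows unknown link functions, unbounded scores, ties and "both bad" verdicts. Under SST, even one approximate leaderboard is known to require $\Omega(K^2)$ comparisons. We show that the frontier is much cheaper. An $\varepsilon$-approximate frontier can be found with $\widetilde O(dK/\varepsilon^2)$ comparisons at constant confidence. Consequently, if the classification gaps are known to be at least $\Delta$, exact identification has the same minimax rate as under the Bradley–Terry model, up to logarithms. Without this knowledge the rate changes by a polynomial factor. We give an instance-dependent algorithm whose worst-case cost is $\widetilde O\big(dK(d+\log(1/\delta))/\Delta^2\big)$. A Ruzsa–Szemerédi construction shows that this is optimal for $d\le\sqrt K$, up to logarithms and a factor $d^{o(1)}$.

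## 1 Introduction

Arenas evaluate language models by asking people which of two answers they prefer (Chiang et al., 2024). Since the preferred model depends on the kind of prompt, Shan, Ai and Ren (2026) proposed reporting the Pareto frontier across objectives such as code, math and writing. Their algorithm, VB-EGE, finds the frontier with about $dK/\Delta^2$ comparisons, where $\Delta$ is the smallest classification gap. This guarantee assumes a Bradley–Terry (BT) model with bounded scores and decisive votes. They name general monotone models and non-decisive votes as directions for future work. Such votes make up between 27% and 38% of their data.

A much weaker assumption is that a better model does at least as well against every opponent. This is strong stochastic transitivity, and it appears to be costly. Under SST, approximately ranking the models on a single objective takes $\Omega(K^2)$ comparisons (Falahatgar et al., 2017). The frontier depends on $d$ such rankings and may contain every model. Does it also require quadratically many comparisons?

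We show that a nearly linear number suffices. We also find a phenomenon that is absent under BT: an algorithm that is not told the gap must pay almost a further factor of $d$.

### 1.1 Problem formulation

There are $K\ge2$ models and $d\ge1$ objectives. A query $(i,j,r)$ compares models $i\ne j$ on objective $r$. It returns an independent draw from a fixed law on $[0,1]$, which is the credit given to $i$. Model $j$ receives the rest, so a non-decisive vote can be coded as $1/2$. Write the mean credit as $1/2+a_r(i,j)$. The *margins* satisfy $a_r(j,i)=-a_r(i,j)$, and we set $a_r(i,i)=0$.

**Definition 1.1 (SST instance).** An instance consists of these laws and unknown scores $\theta_{i,r}\in\mathbb R$. It satisfies SST if, for all $i,j,k,r$,
$$\theta_{i,r}\ge\theta_{j,r}\quad\Longrightarrow\quad a_r(i,k)\ge a_r(j,k).\tag{1}$$

**Remark 1.1.** Condition (1) holds when $a_r(i,j)=\psi_r(\theta_{i,r}-\theta_{j,r})$ for odd nondecreasing *links* $\psi_r$. This includes BT and, with half credit and a common tie parameter, the models of Rao and Kupper (1967) and Davidson (1970). It also holds when answer quality is stochastically increasing in the score and raters apply any symmetric monotone rule to two independent qualities. For example, they may vote "tie" for close answers and "both bad" for two poor ones. Finally, (1) is preserved under mixtures of raters who agree on the order.

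Model $j$ *dominates* $i$ if $\theta_{j,r}>\theta_{i,r}$ for every $r$. The *frontier* $\mathcal P^\star$ is the set of undominated models. We use the gaps of Kone et al. (2024) and Shan et al. (2026), with margins in place of score differences.

**Definition 1.2 (Classification gaps).** Let $M(i,j)=\max_r a_r(i,j)$ and $\Delta_i^\star=\max_{j\ne i}\min_r a_r(j,i)$. Set $\Delta_i=\Delta_i^\star$ for $i\notin\mathcal P^\star$. For $i\in\mathcal P^\star$, set
$$\Delta_i=\min_{j\ne i}\,\min\big\{M(i,j),\ M(j,i)^++(\Delta_j^\star)^+\big\}.$$

An algorithm $\mathsf A$ chooses queries adaptively, stops after $\tau$ queries, and returns a set $\widehat{\mathcal P}$. It is *$\delta$-correct* on a class if $\mathbb P_I(\tau<\infty,\widehat{\mathcal P}=\mathcal P^\star)\ge1-\delta$ for every instance $I$ in the class. As in Shan et al. (2026), its cost is the quantile
$$Q_{I,\delta}(\mathsf A)=\inf\{T\in\mathbb N_0:\mathbb P_I(\tau\le T)\ge1-\delta\}.$$

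We also consider a target that needs no gap, in the spirit of Auer et al. (2016).

**Definition 1.3 ($\varepsilon$-frontier).** A set $\widehat{\mathcal P}$ is an $\varepsilon$-frontier if

- (a) $\Delta_s^\star\le\varepsilon$ for every $s\in\widehat{\mathcal P}$, and
- (b) every model $i$ has some $s\in\widehat{\mathcal P}$ with $M(i,s)\le\varepsilon$.

If $\varepsilon<\min_i\Delta_i$, then (a) excludes every dominated model and (b) forces every Pareto model into the set. In that case $\mathcal P^\star$ is the only $\varepsilon$-frontier.

### 1.2 Our contributions

First, we find an $\varepsilon$-frontier of any SST instance with nearly linearly many comparisons (Theorem 3.1). This determines the minimax rate for a known gap, up to logarithms, for all $K$ and $d$.

Second, we identify the exact frontier with $\widetilde O\big(d(d+\log\frac1\delta)\sum_i\Delta_i^{-2}\big)$ comparisons and no knowledge of the gaps (Theorem 3.2). By Remark 1.1, this gives a recovery guarantee for the population frontier under monotone models with non-decisive votes.

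Third, we prove that the quadratic term in $d$ is necessary, even when the link is known (Theorem 3.3). We also show that under the weaker assumption of moderate transitivity, the cost is of the order of examining every pair on every objective (Proposition 3.5).

The table gives the dependence on $K$ and $d$ at constant accuracy and confidence, with logarithms omitted.

| Assumption | Task | Comparisons |
|---|---|---|
| Bounded BT | Exact frontier, unknown gap | $dK$ (Shan et al., 2026) |
| SST | One approximate ranking | $K^2$ (Falahatgar et al., 2017) |
| SST | $\varepsilon$-frontier, or exact frontier with known gap | $dK$ (this paper) |
| SST, $d\le\sqrt K$ | Exact frontier, unknown gap | $d^{2-o(1)}K$ to $d^2K$ (this paper) |
| Moderate transitivity, $d\ge3$ | Exact frontier, unknown gap | $\Omega(dK^2)$ (this paper) |

### 1.3 Related work

**Pareto identification from comparisons.** The Borda reduction of Shan et al. (2026) remains valid for strictly increasing links, but it can shrink gaps by a factor of order $K$ (Remark 3.1). Cheng et al. (2027) assume no transitivity. Their worst-case bound is of order $dK^2$, and they prove a quadratic lower bound for large frontiers using cyclic preferences. Noisy skyline algorithms (Groz et al., 2020) are nearly linear, but assume that every comparison is correct with probability bounded away from $1/2$. Here most comparisons may carry no information.

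**Ranking under stochastic transitivity.** Falahatgar et al. (2017) showed that under SST approximate maximum selection is linear and approximate ranking is quadratic. Nearly linear algorithms for approximate ranking and top-$k$ selection also assume the triangle inequality $|a(i,k)|\le|a(i,j)|+|a(j,k)|$ (Falahatgar et al., 2018; Ren et al., 2020). That inequality fails when small differences produce ties and larger ones do not, and we never use it. Ajtai et al. (2016) study adversarial threshold comparisons on one objective. Our three-way partition is that of Ren et al. (2020). Lemma 2.1 is a quantitative form of the nestedness property of semiorders (Luce, 1956).

**Pareto set identification and other tools.** Keeping a Pareto model active while it is needed to eliminate others goes back to Auer et al. (2016). Choosing representatives by a shared random order is the device of Cohen (1997). Our lower bound uses the sphere construction of Behrend (1946), as in graphs with many large induced matchings (Ruzsa and Szemerédi, 1978; Alon et al., 2012).

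## 2 Sorting with referees

**Notation.** We write $x^+=\max\{x,0\}$. Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ are universal. A tilde hides powers of logarithms of $K$, $d$ and the inverse gaps, but never any dependence on $\delta$.

### 2.1 The referee lemma

By (1) and antisymmetry, $a_r(i,k)$ is nondecreasing in the score of $i$ and nonincreasing in the score of $k$. In particular,
$$a_r(i,k)>a_r(j,k)\quad\Longrightarrow\quad\theta_{i,r}>\theta_{j,r}.\tag{2}$$
We then say that the *referee* $k$ separates $i$ from $j$.

Without a triangle inequality, two models may both be nearly tied with a model $c$ and still have a large margin against each other. The next lemma shows that any one such pair supplies referees for all the others.

**Lemma 2.1 (Two referees suffice).** Suppose $|a_r(z,c)|\le w$ for $z\in\{u,v,x,y\}$, and suppose $a_r(u,v)>2w$ and $a_r(x,y)>2w$. Then $\theta_{y,r}<\theta_{c,r}<\theta_{x,r}$, and
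$$\big[a_r(x,v)>2w\ \text{ and }\ a_r(y,v)\le w\big]\quad\text{or}\quad\big[a_r(u,y)>2w\ \text{ and }\ a_r(u,x)\le w\big].$$

### 2.2 Three-way sorting

A *table with $n$ samples* is an antisymmetric array of estimates $\hat a_r(i,j)$ with zero diagonal. An entry is computed from $n$ new comparisons when it is first read, and is then stored. The table is *accurate* if all entries, read or not, are within a given precision $\eta$ of the margins.

The procedure $\mathrm{Sort}(V,r)$ does nothing if $V$ is empty. Otherwise it draws a uniform pivot $c\in V$, reads $\hat a_r(x,c)$ for all $x\in V$, and recurses on
$$V^-=\{x\in V:\hat a_r(x,c)<-\eta\},\qquad V^+=\{x\in V:\hat a_r(x,c)>\eta\}.$$
The *block* of this call is $V\setminus(V^-\cup V^+)$. Its *wide block* is $\{x\in V:|\hat a_r(x,c)|\le3\eta\}$. The blocks form an ordered partition: those of $V^-$ come first, then the block of the call, then those of $V^+$.

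### 2.3 Approximate frontiers

Call $(x,y)$ a *clear win* on $r$ if $\hat a_r(x,y)>5\eta$. Finding every clear win can take quadratically many reads. Algorithm 1 leaves $O(K)$ of them hidden inside blocks on each objective, in expectation. It then examines only a random set of representatives in detail.

**Algorithm 1: Sort-and-Climb$(\varepsilon,\delta)$.** Set $\eta=\varepsilon/6$ and use one table with $\lceil\log(dK^3/\delta)/(2\eta^2)\rceil$ samples.

1. *Sort.* Run $\mathrm{Sort}([K],r)$ for each $r$.
2. *Split.* For each block $S$ of each objective $r$, read $|S|$ independent uniform pairs from $S\times S$. If one of them, $(u,v)$, is a clear win, set
$$S^-=\{x\in S:\hat a_r(u,x)>3\eta\},\qquad S^+=\{x\in S\setminus S^-:\hat a_r(x,v)>3\eta\},$$
and replace $S$ by the consecutive blocks $S^-$, $S\setminus(S^-\cup S^+)$, $S^+$. New blocks are not split again. Let $\rho_r(x)$ be the position of the block containing $x$, and let
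$$N(x)=\{y:\rho_r(y)\ge\rho_r(x)\text{ for all }r\}.$$
3. *Seed.* Draw one uniformly random order of $[K]$, and let $f(x)$ be the first element of $N(x)$. The *seed* of $x$ is $x$ itself if $(x,f(x))$ is a clear win on some objective. Otherwise it is $f(x)$.
4. *Climb.* For each distinct seed $z$, set $s\leftarrow z$ and scan $y\in N(z)$ once. Set $s\leftarrow y$ if $y\in N(s)$ and $(y,s)$ is a clear win on every objective with $\rho_r(y)=\rho_r(s)$. Read these objectives one at a time, stopping at the first failure. Add the final $s$ to $\widehat{\mathcal P}$.

### 2.4 Exact frontiers

An $\varepsilon$-frontier may omit a model because another one is nearly as good. An exact algorithm that does not know the gap must instead establish that the model is dominated.

Algorithm 2 maintains an accepted set $B$ and a graph $G$ on an active set $A$. An edge joins two models not yet shown to be incomparable. The algorithm runs in phases, each consisting of one or more rounds. Phase $m$ uses
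$$\eta=2^{-m},\qquad L=L_m=\lceil\log(64dK^2m^2)\rceil,\qquad D=27dL,\qquad q=64D.$$

**Algorithm 2: Referee Elimination.** Start with $m=1$, $A=[K]$, $B=\varnothing$ and $G$ complete. Repeat the following round.

1. *Weight.* Give each ordered adjacent pair $(i,j)$ the probability $\nu(i,j)=1/(|A|\deg i)$. Let $\mu$ be the average of the two marginals of $\nu$.
2. *Sort.* Start a new table with $(d+L)/\eta^2$ samples. Run $\mathrm{Sort}(A,r)$ for each $r$.
3. *Probe.* For each wide block $S$ with $|S|\ge2$, on its objective $r$, repeat the following probe up to $q$ times.
   - Draw $u\in S$ with probability $\mu(u)/\mu(S)$. Estimate its margin against every other member of $S$, using $L/\eta^2$ new comparisons for each, outside the table.
   - Let $v$ give the largest absolute estimate. If this exceeds $11\eta$, read $\hat a_r(u,v)$.
   - If that entry was read and $|\hat a_r(u,v)|>9\eta$, *open* $S$: read $\hat a_r(x,u)$ and $\hat a_r(x,v)$ for all $x\in S$, and stop probing $S$.
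4. *Record.* Record $i\succ_r j$ whenever two read entries satisfy $\hat a_r(i,k)-\hat a_r(j,k)>2\eta$. Diagonal entries count as read.
5. *Eliminate.* Delete each edge $\{i,j\}$ with $i\succ_r j$ and $j\succ_{r'}i$ for some $r,r'$. Reject and remove each $i$ for which some $j$ has $j\succ_r i$ for all $r$. Then move all isolated vertices from $A$ to $B$.
6. *Continue.* If $A=\varnothing$, return $B$. Otherwise, if the pairs that left $G$ in this round have $\nu$-mass below $1/4$, increase $m$ by one.

For confidence level $\delta$, run $\lceil2\log(1/\delta)/d\rceil$ independent copies, giving each one query in turn. Stop when more than half have returned the same set.

The second marginal in step 1 is needed because a few dominated models can keep many Pareto models active. It directs the probes toward those few models.

## 3 Theoretical guarantees

Let $\mathcal M(\Delta)$ be the class of SST instances with $\min_i\Delta_i\ge\Delta$, and let $\mathcal M_+=\bigcup_{\Delta>0}\mathcal M(\Delta)$. The minimax costs for a known and an unknown gap are
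$$\mathbf Q^{\mathrm{kn}}(\Delta,\delta)=\inf_{\mathsf A\ \delta\text{-correct on }\mathcal M(\Delta)}\ \sup_{I\in\mathcal M(\Delta)}Q_{I,\delta}(\mathsf A),$$
$$\mathbf Q^{\mathrm{un}}(\Delta,\delta)=\inf_{\mathsf A\ \delta\text{-correct on }\mathcal M_+}\ \sup_{I\in\mathcal M(\Delta)}Q_{I,\delta}(\mathsf A).$$
All proofs are in Appendix A.

### 3.1 Upper bounds

**Theorem 3.1 (Approximate frontier).** Let $\varepsilon,\delta\in(0,1/2)$. On every SST instance, Sort-and-Climb returns an $\varepsilon$-frontier with probability at least $1-\delta$, and
$$\mathbb E[\tau]\lesssim\frac{dK\log K}{\varepsilon^2}\log\frac{dK}{\delta}.$$

**Theorem 3.2 (Exact frontier).** Let $\delta\in(0,1)$ and $I\in\mathcal M_+$, and put $\Lambda_i=\log\big(dK\log_2(48/\Delta_i)\big)$. With probability at least $1-\delta$, Referee Elimination returns $\mathcal P^\star$ and
$$\tau\lesssim d\Big(d+\log\frac1\delta\Big)\sum_{i=1}^K\frac{\Lambda_i^4}{\Delta_i^2}.$$

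**Remark 3.1 (Comparison with VB-EGE).** Let $d\ge2$, order the models oppositely on two objectives, and let every margin be $\pm\Delta$. Then all $\Delta_i=\Delta$. If every objective uses one of these two orders, neighboring models have Borda scores differing by $2\Delta/(K-1)$, a loss noted for one objective by Ren et al. (2020). On its confidence event, VB-EGE with default constants removes no model until its radius is below $\Delta/(K-1)$. It therefore uses $\Omega(dK^3/\Delta^2)$ comparisons, whereas both theorems above are nearly linear in $K$.

### 3.2 Lower bounds

**Theorem 3.3 (The price of an unknown gap).** There are universal constants $C$ and $d_0$ with the following property. Let $0<\Delta\le1/10$, $0<\delta\le1/8$ and $d_*=\min\{d,\sqrt K\}\ge d_0$. There is a strictly increasing link $\psi$ such that every algorithm that is $\delta$-correct on the binary-outcome instances in $\mathcal M_+$ with link $\psi$ satisfies
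$$Q_{I,\delta}(\mathsf A)\ge\frac{d_*^2K}{\Delta^2}\,e^{-C\sqrt{\log d_*}}$$
for some such instance $I\in\mathcal M(\Delta)$.

In the hard instance, each dominated model has $d_*^{2-o(1)}$ candidate dominators. Each candidate visibly beats it on all but two objectives. On those two objectives, the true dominator wins and almost all other candidates appear tied. Using two objectives defeats the referee lemma: a discovered pair reveals information about many models on each objective, but about almost none on both.

**Corollary 3.4 (Minimax rates).** Let $0<\Delta\le1/10$ and $0<\delta\le1/8$. For all $K$ and $d$,
$$\mathbf Q^{\mathrm{kn}}(\Delta,\delta)=\widetilde\Theta\Big(\frac{dK}{\Delta^2}\log\frac1\delta\Big).$$
For $d\le\sqrt K$,
$$\frac{dK}{\Delta^2}\Big(d\,e^{-C\sqrt{\log d}}+\log\frac1\delta\Big)\ \lesssim\ \mathbf Q^{\mathrm{un}}(\Delta,\delta)\ \le\ \widetilde O\Big(\frac{dK}{\Delta^2}\Big(d+\log\frac1\delta\Big)\Big).$$

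Finally, call an instance *moderately transitive* if each margin has the sign of the score difference, and $a_r(i,k)\ge\min\{a_r(i,j),a_r(j,k)\}$ whenever $\theta_{i,r}>\theta_{j,r}>\theta_{k,r}$. SST gives the same inequality with a maximum.

**Proposition 3.5 (Moderate transitivity is not enough).** Let $d\ge3$, $0<\Delta\le1/10$ and $0<\delta\le1/8$. Every algorithm that is $\delta$-correct on all moderately transitive instances with positive gaps has $Q_{I,\delta}\gtrsim dK^2/\Delta^2$ on some such instance with all gaps at least $\Delta$.

## 4 Limitations and future work

The bounds on $\mathbf Q^{\mathrm{un}}$ differ by logarithms and by the factor $e^{O(\sqrt{\log d})}$ from Behrend's construction. We do not determine $\mathbf Q^{\mathrm{un}}$ when $d$ is much larger than $\sqrt K$. SST can fail when tie rates vary arbitrarily across pairs, or when raters disagree about the order within an objective. We have not optimized constants or run experiments, so the practical value of the algorithms at current arena sizes is untested.

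## A Technical proofs

We regard each table as generated in full before it is used. It is independent of the pivots, the probes and all other random choices, so we may condition on it. We omit $r$ when the objective is fixed.

### A.1 Supporting results

#### A.1.1 Properties of the sorting step

**Lemma A.1 (Depth).** Fix an accurate table. Let $D_r(x)$ be the number of recursive calls of Sort on objective $r$ whose input contains $x$. Then $\mathbb E\,e^{D_r(x)/9}\le8K$, and hence $\mathbb E D_r(x)\le9\log(8K)$.

*Proof.* By accuracy and (2), members of $V^+$ have larger scores than the pivot and members of $V^-$ have smaller scores. If the pivot has rank $k$ in $V$, both sets have size at most $\max\{k-1,|V|-k\}$. The average of this over $k$ is at most $3|V|/4$. Markov's inequality, applied to the size of the $t$-th input containing $x$, gives $\mathbb P(D_r(x)\ge t)\le K(3/4)^{t-1}$. Since $e^{1/9}\le9/8$,
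$$\mathbb E\,e^{D_r(x)/9}\le K\sum_{t\ge1}(9/8)^t(3/4)^{t-1}=7.2K.$$
Jensen's inequality gives the last claim. ∎

Call $(x,y,r)$ a *hidden win* if $(x,y)$ is a clear win on $r$ and $\rho_r(x)=\rho_r(y)$.

**Lemma A.2 (Few hidden wins).** Fix an accurate table. After step 2 of Algorithm 1:

- (i) $\rho_r(x)<\rho_r(y)$ implies $a_r(x,y)\le2\eta$;
- (ii) the number $h$ of hidden wins satisfies $\mathbb E h\le dK$.

*Proof.* In an original block $S$ with pivot $c$, every member $x$ has $|a(x,c)|\le2\eta$. Suppose $S$ is split using $(u,v)$. If $\hat a(x,v)>3\eta$, then $a(x,v)>2\eta\ge a(c,v)$, so $\theta_x>\theta_c$. Likewise, $\hat a(u,x)>3\eta$ implies $\theta_x<\theta_c$. The two conditions are therefore exclusive, $S^+$ lies strictly above $c$, and $S^-$ lies strictly below $c$.

(i) Consider the call or split that separates $x$ from $y$, and its pivot $c$. If $y$ goes to the upper part, then $\theta_y>\theta_c$ and $a(x,y)\le a(x,c)\le2\eta$. Otherwise $x$ goes to the lower part, so $\theta_x<\theta_c$ and $a(x,y)\le a(c,y)\le2\eta$.

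(ii) Clear wins have margin above $4\eta$. Let $(x,y)$ be a clear win inside a block that is split, and apply Lemma 2.1 with $w=2\eta$. We get $\theta_y<\theta_c<\theta_x$, so $y\notin S^+$ and $x\notin S^-$. We also get $x\in S^+$ or $y\in S^-$. Hence a split block leaves no hidden win.

A block containing $g$ clear wins stays unsplit with probability $(1-g/|S|^2)^{|S|}\le e^{-g/|S|}$. Its expected contribution to $h$ is at most $ge^{-g/|S|}\le|S|$. Summing over blocks and objectives proves the claim. ∎

#### A.1.2 High-probability analysis of one round

Fix a round of Algorithm 2. A member $x$ of a wide block $S$ on objective $r$ is *exposed* in $S$ if $|a_r(x,y)|>12\eta$ for some $y\in S$. An active model is *clean* if every wide block in which it is exposed gets opened. A probe is *faulty* if one of its estimates has error above $\eta$.

**Lemma A.3 (Good rounds).** Conditionally on the past, with probability at least $1-4e^{-d-L}$ all of the following hold:

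- (E1) the table is accurate;
- (E2) every active $x$ has $\sum_rD_r(x)\le D$;
- (E3) at most $q$ probes are faulty;
- (E4) the unclean models have $\mu$-mass at most $1/8$.

*Proof.* By Hoeffding's inequality, (E1) fails with probability at most $dK^2e^{-2(d+L)}\le e^{-d-L}$.

Fix an accurate table. The sorts are independent across objectives. By Lemma A.1, Markov's inequality and $8eK\le e^L$, (E2) fails with probability at most $K(8K)^de^{-3dL}\le e^{-d-L}$.

Now also fix sorts satisfying (E2). There are at most $qdK$ probes, and each is faulty with conditional probability at most $p=2Ke^{-2L}\le1/2$. The number $F$ of faulty probes satisfies $\mathbb E e^F\le e^{2qdKp}\le e^{q/2}$. So (E3) fails with probability at most $e^{-q/2}\le e^{-d-L}$.

For (E4), let $\pi_S$ be the $\mu$-mass of the models exposed in $S$. A probe that draws an exposed model and is not faulty sees an estimate above $11\eta$ in absolute value. The selected pair then has absolute margin above $10\eta$, so $S$ is opened. Each probe thus opens $S$ with probability at least $\pi_S/(2\mu(S))$.

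Put $\lambda=q/4$, and let $J_S$ indicate that $S$ stays closed. The $J_S$ are independent and $\mathbb P(J_S=1)\le e^{-2\lambda\pi_S/\mu(S)}$. Using $e^z-1\le ze^z$, $\mu(S)\le1$ and $ze^{-z}\le1$,
$$\mathbb E\,e^{\lambda\pi_SJ_S}\le1+\lambda\pi_S\,e^{-\lambda\pi_S/\mu(S)}\le1+\mu(S).$$
By (E2), $\sum_S\mu(S)\le D$. The unclean mass is at most $\sum_S\pi_SJ_S$. It therefore exceeds $1/8$ with probability at most $e^{D-\lambda/8}=e^{-D}\le e^{-d-L}$. ∎

**Lemma A.4 (Clean models are resolved).** Under (E1), every relation $i\succ_rj$ recorded in the round satisfies $\theta_{i,r}>\theta_{j,r}$. If $x,y$ are active, at least one of them is clean, and $a_r(x,y)>12\eta$, then $x\succ_ry$ is recorded.

*Proof.* The first claim follows from (2). For the second, take the last call whose input contains both models, and let $c$ be its pivot. If $\hat a(x,c)$ and $\hat a(y,c)$ differ by more than $2\eta$, their order is recorded, and it is correct by the first claim.

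Otherwise both estimates lie in $[-3\eta,3\eta]$, because the models are not both in $V^+$ or both in $V^-$. Both models are then exposed in this wide block, so it is opened. The opening pair has absolute margin above $8\eta$. By Lemma 2.1 with $w=4\eta$, one of its members $k$ satisfies $a(x,k)-a(y,k)>4\eta$. The corresponding entries are read and differ by more than $2\eta$. ∎

**Lemma A.5 (Majority vote).** Suppose an algorithm returns $\mathcal P^\star$ within $T$ queries with probability at least $1-e^{-\ell}/4$. Run $n=\lceil2\log(1/\delta)/\ell\rceil$ independent copies in turn, until more than half have returned the same set. With probability at least $1-\delta$, this returns $\mathcal P^\star$ within $nT$ queries.

*Proof.* The conclusion holds unless at least $n/2$ copies fail. That event has probability at most $2^n(e^{-\ell}/4)^{n/2}\le\delta$. ∎

#### A.1.3 A change-of-measure tool

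A *cell* is an unordered pair of models together with an objective. From now on, $\gamma=\Delta/(dK)$.

**Lemma A.6 (Independent searches add up).** Let $U$ and $W$ be finite sets, and let $C_{u,w}$, for $(u,w)\in U\times W$, be disjoint nonempty sets of cells. Let $I_\omega$, for $\omega\in W^U$, be instances with a common frontier $\mathcal P_0$. For each $u\in U$, let $I^u_\omega$ be an instance that does not depend on $\omega_u$. Assume all outcomes are binary and all margins lie in $[-1/4,1/4]$.

Suppose that for each $u$, at least a fraction $5/6$ of the vectors $\omega$ satisfy both of the following:

- (a) the frontier of $I^u_\omega$ is not $\mathcal P_0$;
- (b) the margins of $I_\omega$ and $I^u_\omega$ differ by at most $2\Delta$ on $C_{u,\omega_u}$ and by at most $2\gamma$ elsewhere.

If $\delta\le1/8$ and $\mathsf A$ is $\delta$-correct on all these instances, then
$$\max_\omega Q_{I_\omega,\delta}(\mathsf A)\ge\frac{|U||W|}{1000\,\Delta^2}.$$

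*Proof.* Let $T$ be the maximum, which we may assume finite, and draw $\omega$ uniformly. Let $N_{u,w}$ count the queries to $C_{u,w}$, and let $N_u=\sum_wN_{u,w}$. Define
$$E_u=\{\tau\le T,\ \widehat{\mathcal P}=\mathcal P_0,\ N_u\le8T/|U|\}.$$
Under each $I_\omega$, the first two conditions hold with probability at least $3/4$. When they do, the third holds for at least $7/8$ of the indices $u$. We can therefore fix $u$ with $\mathbb E_\omega\mathbb P_{I_\omega}(E_u)\ge21/32$.

Halt the algorithm just before any query that would make the total exceed $T$ or make $N_u$ exceed $8T/|U|$. The halted run determines $E_u$, and the counts below refer to it.

For means $p,p'\in[1/4,3/4]$, the Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le6(p-p')^2$. When (b) holds, the chain rule bounds the divergence of the halted run under $I^u_\omega$ from that under $I_\omega$ by
$$\kappa_\omega=24\Delta^2\,\mathbb E_{I^u_\omega}[N_{u,\omega_u}]+24\gamma^2T.$$
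The instance $I^u_\omega$ does not depend on $\omega_u$, and $|U||W|\le dK^2$. Averaging over $\omega$ therefore gives
$$\mathbb E_\omega\kappa_\omega\le24\Delta^2\frac{8T}{|U||W|}+24\gamma^2T\le\frac{216\,\Delta^2T}{|U||W|}.$$

When (a) holds, $\mathbb P_{I^u_\omega}(E_u)\le1/8$. Pinsker's and Jensen's inequalities now give
$$\frac{21}{32}\le\frac16+\frac18+\sqrt{\mathbb E_\omega\kappa_\omega/2}.$$
Hence $\mathbb E_\omega\kappa_\omega\ge2/9$, and $T\ge|U||W|/(972\Delta^2)$. ∎

### A.2 Proofs of main results

#### A.2.1 Proof of Lemma 2.1

If $\theta_x\le\theta_c$, then $a(x,y)\le a(c,y)\le w$. If $\theta_y\ge\theta_c$, then $a(x,y)\le a(x,c)\le w$. Both contradict $a(x,y)>2w$, so $\theta_y<\theta_c<\theta_x$. It follows that $a(y,v)\le a(c,v)\le w$ and $a(u,x)\le a(u,c)\le w$.

If $\theta_x\ge\theta_u$, then $a(x,v)\ge a(u,v)>2w$. Otherwise $a(u,y)\ge a(x,y)>2w$. ∎

#### A.2.2 Proof of Theorem 3.1

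By Hoeffding's inequality, the table is inaccurate with probability at most $\delta/K$. It has at most $dK^2$ entries, so this event adds at most $dK$ to the expected number of entries read. Fix an accurate table.

Give model $x$ the *key* $(\rho_r(x),\theta_{x,r})$ on objective $r$, ordered lexicographically. Every replacement in step 4 strictly increases all $d$ keys of the current model.

*Property (a).* Let $s$ be the output from seed $z$, and suppose some $y$ has $a_r(y,s)>\varepsilon$ for all $r$. Lemma A.2(i) gives $\rho_r(y)\ge\rho_r(s)$, and (2) gives $\theta_{y,r}>\theta_{s,r}$. Thus $y$ has larger keys than $s$, and $y\in N(z)$.

Let $s'$ be the current model when $y$ was scanned. Its keys are at most those of $s$, so $y\in N(s')$. If $\rho_r(y)=\rho_r(s')$, then $s$ lies in the same block and $\theta_{s',r}\le\theta_{s,r}$. Hence $a_r(y,s')\ge a_r(y,s)>6\eta$, and $(y,s')$ is a clear win on $r$. So $y$ became the current model. This contradicts the fact that keys never decrease.

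*Property (b).* Let $x$ have seed $z$, and let $s$ be the output from $z$. Step 3 ensures that $z\in N(x)$ and $M(x,z)\le6\eta=\varepsilon$. Fix $r$. If $\rho_r(s)>\rho_r(z)$, then $a_r(x,s)\le2\eta$ by Lemma A.2(i). Otherwise $\theta_{s,r}\ge\theta_{z,r}$, so $a_r(x,s)\le a_r(x,z)\le\varepsilon$.

*Cost.* By Lemma A.1, step 1 reads $O(dK\log K)$ entries in expectation. Steps 2 and 3 read at most $4dK$. Each test in step 4 reads at most one entry that is not a hidden win. Since entries are stored, step 4 reads at most $h+\sum_z|N(z)|$ new entries, where the sum is over distinct seeds.

Condition on steps 1 and 2. There are two kinds of seeds.

- If $z=f(x)$, then $z\in N(z)\subseteq N(x)$, so $f(z)=z$. For a given $z$, this has probability $1/|N(z)|$. Such seeds contribute at most $K$ to the sum in expectation.
- Any other seed $x$ has a clear win over $f(x)\in N(x)$, and by Lemma A.2(i) this win is hidden. If $x$ is the winner in $h_x$ hidden wins, this has probability at most $h_x/|N(x)|$. Such seeds contribute at most $\sum_xh_x=h$ in expectation.

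By Lemma A.2(ii), step 4 reads at most $K+2dK$ entries in expectation. Multiplying the total by the number of samples per entry proves the theorem. ∎

#### A.2.3 Proof of Theorem 3.2

Consider one copy. Every round of a phase except its last removes an edge, so a phase has at most $K^2$ rounds. By Lemma A.3, (E1)–(E4) hold in all rounds except with probability
$$\sum_{m\ge1}4K^2e^{-d-L_m}\le\frac{e^{-d}}{16}\sum_{m\ge1}\frac1{m^2}<\frac{e^{-d}}4.$$
Assume they do.

*Correctness.* All recorded relations are true. So no Pareto model is rejected, and no model is declared incomparable with one that dominates it. By induction, each active non-Pareto model stays adjacent to every Pareto model that dominates it: these edges survive the deletions and rejections, so neither endpoint is isolated. Every non-Pareto model has a Pareto dominator, so it is never accepted. Hence the output is $\mathcal P^\star$.

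*Clean models with $\Delta_j^\star>12\eta$ are rejected.* By (1), replacing a model by one that dominates it cannot decrease its margins against $j$. So $\Delta_j^\star$ is attained by a Pareto model $p$. This model dominates $j$ and is therefore active. Lemma A.4 records $p\succ_rj$ for all $r$.

*Progress.* Let $i$ and $j$ be adjacent and clean, with $\Delta_i>24\eta$. We claim that their edge leaves $G$. If $i\notin\mathcal P^\star$, then $i$ is rejected. If $i\in\mathcal P^\star$, then $M(i,j)>24\eta$, and either $M(j,i)>12\eta$ or $\Delta_j^\star>12\eta$. In the first case the edge is deleted, by Lemma A.4. In the second case $j$ is rejected.

By (E4), pairs with an unclean endpoint have $\nu$-mass at most $1/4$. The first marginal of $\nu$ is uniform. So if at least half of the active models have $\Delta_i>24\eta$, then mass at least $1/4$ leaves $G$ and the phase does not advance. Phase $m$ therefore starts with at most $2K_m$ active models, where
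$$K_m=|\{i:\Delta_i\le48\cdot2^{-m}\}|.$$
This also holds for $m=1$, since $K_1=K$. As $K_m=0$ for large $m$, the copy stops.

*Length of a phase.* Let $\Phi=\sum_{i\in A}\sum_{k=1}^{\deg i}1/k$, so that $\Phi\le L|A|$. A vertex that loses a fraction $\alpha$ of its edges lowers its term by at least $\alpha$. Every round of a phase except its last thus lowers $\Phi$ by at least $|A|/4$. Hence the sum of $|A|$ over the rounds of phase $m$ is at most $10L_mK_m$.

*Cost.* By (E2), the inputs of all calls in a round have total size at most $D|A|$. Sorting and opening read at most $3D|A|$ entries. A probe that reads an entry without opening its block must be faulty, so such reads number at most $q$. A round therefore costs at most
$$(3D|A|+q)\frac{d+L}{\eta^2}+qD|A|\frac{L}{\eta^2}\ \lesssim\ d^2L_m^3\,4^m|A|.$$
Summing over rounds and phases, the copy makes at most a constant times
$$d^2\sum_mL_m^4\,4^mK_m=d^2\sum_i\ \sum_{m:\,2^m\le48/\Delta_i}L_m^4\,4^m\ \lesssim\ d^2\sum_i\frac{\Lambda_i^4}{\Delta_i^2}$$
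queries. Lemma A.5 with $\ell=d$ completes the proof. ∎

#### A.2.4 Proof of Theorem 3.3

**Parameters.** Set
$$t=\big\lceil\sqrt{\log d_*}\,\big\rceil,\qquad b=\big\lfloor\tfrac12(d_*/6)^{1/t}\big\rfloor,\qquad X=[b]^t,\qquad Z=[2b]^t.$$
Squared norms on $X$ take at most $tb^2$ values. So some set $\Gamma\subseteq X$ of $s\ge|X|/(tb^2)$ vectors has a common norm. Put $k=\lfloor s/16\rfloor$. For $d_0$ large enough, $|X|\ge4^{-t}d_*/6$ and $b\le e^t$, and therefore
$$e^{-O(t)}d_*\le k\le s\le|X|\le|Z|\le d_*/6.\tag{3}$$
Using cyclic shifts, choose $R\subseteq X\times X$ in which each element of $X$ occurs exactly $k$ times in each coordinate.

**Models.** A *full group* has one *lower* model for each $(x_1,x_2)\in R$ and one *upper* model for each $(z_1,z_2)\in Z\times Z$. Its size is at most $2|Z|^2\le K$. Form as many full groups as possible. Each leftover model is an upper model in a group of its own. By (3), the set $U$ of all lower models satisfies
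$$|U|\ge\frac{K}{4|Z|^2}\,k|X|\ge e^{-O(t)}K.$$
Let $W=\Gamma\times\Gamma$. The *candidates* of a lower model $i=(x_1,x_2)$ are the $s^2$ upper models $i+w$, $w\in W$, of its group.

**Objectives.** We first assign integer *levels* on three types of objectives.

1. *Two separating objectives.* For the first, list the models group by group, with lower before upper models in each group. A model's level is its position. For the second, reverse the order of the groups and the order within each lower part and each upper part. A lower and an upper model of the same group are ordered alike on both. All other pairs are ordered oppositely.
2. *A filter objective for each $e\in\{1,2\}$ and $x\in X$.* A lower model has level 2 if $x_e=x$, and level 0 otherwise. An upper model has level 3 if $z_e-x\in\Gamma$, and level 1 otherwise.
3. *A tie objective $r(e,v)$ for each $e\in\{1,2\}$ and $v\in\Gamma$.* Let $h_v:Z\to[|Z|]$ be a bijection that numbers the points in order of decreasing $\langle v,z\rangle$. In the $g$-th full group, an upper model has level $g|Z|+h_v(z_e)$ and a lower model has level $g|Z|+h_v(x_e+v)$.

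Leftover models have level 0 on types 2 and 3. We have used at most $6|X|\le d$ objectives, and we fill the rest with copies of the first.

Distinct $v,v'\in\Gamma$ satisfy $\langle v,v'\rangle<\langle v,v\rangle$, so $h_v(x+v')>h_v(x+v)$. Together with the definitions of types 1 and 2, this gives three properties.

- (P1) The candidate $i+(v_1,v_2)$ has the same level as $i$ on $r(1,v_1)$ and $r(2,v_2)$, and a higher level on every other objective.
- (P2) Every other model that is not a candidate of $i$ has a lower level than $i$ on some objective.
- (P3) An upper model has a higher level than any given other model on some separating objective.

**Scores and link.** A score is ten times the level plus an *offset*. The default offset is 1 for lower models and 0 for upper models. To *plant* $i$ at $w=(v_1,v_2)$, set the offset of $i$ to $-2$ and that of $i+w$ to $3$, on the objectives $r(1,v_1)$ and $r(2,v_2)$. Let $C_{i,w}$ consist of the two cells of this pair on these objectives.

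The instance $I_\omega$ plants every $i\in U$ at $\omega_i$. The instance $I^i_\omega$ omits the planting of $i$. All instances have binary outcomes and the link
$$\psi(z)=\Delta\operatorname{sign}(z)\min\{1,(|z|-4)^+\}+\gamma\tanh z.$$
This link is odd, strictly increasing and bounded by $1/4$ in absolute value.

Scores at different levels differ by at least 5. For such a pair, the first term of $\psi$ is $\pm\Delta$ according to the levels, whatever the offsets. Within a level, the first term vanishes unless the two offsets are $3$ and $-2$.

**Gaps.** In $I_\omega$, the model $i+\omega_i$ beats $i$ by at least $\Delta$ on every objective, by (P1). Together with (P3), this shows that the frontier is the set of upper models and that $I_\omega\in\mathcal M(\Delta)$.

In $I^i_\omega$, a lower and an upper model never have equal scores, and models of the same kind are ordered oppositely on the separating objectives. So for distinct $j,j'$, either $j'$ dominates $j$ or $M(j,j')>0$. Hence all gaps are positive.

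**Condition (a).** In $I^i_\omega$, model $i$ has offset 1 everywhere. By (P1) and (P2), it is dominated only if some candidate $p=i+(v_1,v_2)$ has offset 3 on both $r(1,v_1)$ and $r(2,v_2)$.

Offset 3 on $r(e,v_e)$ requires that $p$ was chosen by another lower model of the group with the same $e$-th coordinate as $i$. There are at most $k$ such models, and each chooses $p$ with probability at most $s^{-2}$. The families for $e=1$ and $e=2$ are disjoint, so their choices are independent. Thus $i$ is dominated with probability at most $s^2(k/s^2)^2\le1/256$. Otherwise $i$ is Pareto and (a) holds.

**Condition (b).** Write $\omega_i=(v_1,v_2)$. With probability at least $1-2k/s\ge7/8$, for each $e$ no other lower model of the group has both the same $e$-th coordinate and the same $e$-th direction $v_e$. Then, on each of the two objectives, all models at the level of $i$ have default offsets in $I^i_\omega$. Planting $i$ therefore changes the first term of $\psi$ only on $C_{i,\omega_i}$, where the change is $\Delta$. The second term changes by at most $2\gamma\le\Delta$ on every cell. So (b) holds.

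Since $1/256+1/8<1/6$, Lemma A.6 applies. It gives the lower bound
$$\frac{|U|s^2}{1000\,\Delta^2}\ge e^{-O(t)}\frac{d_*^2K}{\Delta^2}.\qquad∎$$

#### A.2.5 Proof of Corollary 3.4

*Upper bounds.* Run Algorithm 1 with $\varepsilon=\Delta/2$ and confidence parameter $1/32$. By Markov's inequality, on $\mathcal M(\Delta)$ it returns $\mathcal P^\star$ within $\widetilde O(dK/\Delta^2)$ queries with probability at least $15/16$. Lemma A.5 with $\ell=1$ then bounds $\mathbf Q^{\mathrm{kn}}$. Theorem 3.2 bounds $\mathbf Q^{\mathrm{un}}$.

*Lower bounds.* We use Theorem 3.2 of Shan et al. (2026) with $B=1$. It concerns BT instances whose score differences are at most 2 and whose gaps, computed from score differences, are at least $\Delta'\le1$. For $\delta<1/3$, it states that every algorithm that is $\delta$-correct on this class has worst-case quantile at least $d(K-1)\,\mathrm{kl}(1-2\delta,\delta)/\Delta'^2$.

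The logistic function has slope at least $1/10$ on $[-2,2]$, so for $\Delta'=10\Delta$ this class lies in $\mathcal M(\Delta)$. Also $\mathrm{kl}(1-2\delta,\delta)\ge\frac13\log\frac1\delta$ for $\delta\le1/8$. Hence
$$\mathbf Q^{\mathrm{un}}\ge\mathbf Q^{\mathrm{kn}}\gtrsim\frac{dK}{\Delta^2}\log\frac1\delta.$$
For $d_0\le d\le\sqrt K$, Theorem 3.3 supplies the remaining term. For $d<d_0$, that term is absorbed by the last display. ∎

#### A.2.6 Proof of Proposition 3.5

Take one group with $\lfloor K/2\rfloor$ lower and $\lceil K/2\rceil$ upper models. Objectives 1 and 2 are the separating objectives of Section A.2.4, with all margins $\pm\Delta$. Let $U$ be the set of lower–upper pairs $(i,p)$, let $W=\{3,\dots,d\}$, and let $C_{(i,p),r}$ be the cell of that pair on objective $r$.

In $I_\omega$, every objective $r\ge3$ ranks all lower models above all upper models. On these objectives, all positive margins equal $\gamma$, except that $a_r(i,p)=\Delta$ when $r=\omega_{(i,p)}$. Every ordered pair has margin $\Delta$ on some objective. So all models are Pareto and all gaps equal $\Delta$.

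In $I^{(i,p)}_\omega$, every objective $r\ge3$ ranks the models from the top as follows: the other lower models, then $p$, then $i$, then the other upper models. Every other lower–upper pair keeps its margin $\Delta$ on its chosen objective, which is consistent with this order. All remaining positive margins on these objectives equal $\gamma$. Now $p$ dominates $i$. No margin between distinct models is zero, so all gaps are positive.

On an objective $r\ge3$, no model both wins and loses by $\Delta$. On objectives 1 and 2, all margins have the same size. Hence all these instances are moderately transitive. Conditions (a) and (b) of Lemma A.6 hold for every $\omega$, which gives the lower bound $\lfloor K^2/4\rfloor(d-2)/(1000\Delta^2)$. ∎
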